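# Relative Loss Bounds and the Tail of the Sigmoid

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study on-line prediction against a single neuron with a bounded sigmoid and its matching loss. The algorithm may lose a fixed multiple $a>1$ of the loss of the best neuron, plus an additive term independent of the number of trials. Gradient descent achieves an additive term $O(B^2)$, where $B$ bounds the product of the Euclidean norms of the weights and the instances. For symmetric S-shaped sigmoids with a regular tail, in dimension $N\ge2$, we show that the norms cannot be removed and that the tail governs how far this term can be reduced. Once $B$ is large compared with $N$, the optimal term has order $N\ln B$ for exponential tails, $B\sqrt N$ for polynomial tails such as that of the arctangent, and $(N\ln B)^{1/\alpha}$ for tails like $\exp(-s^\alpha)$ with $0<\alpha<1$. The last rate is superlinear in the dimension, although on noise-free data the same neuron can be learned with loss $O(N)$. For these three families our bounds match within constant factors for all $N\ge2$ and all $B$ above a constant. The lower bounds hold for all algorithms. The upper bounds use predictions that need not come from a weight vector, and we do not claim efficiency.**

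***Index Terms*— Lower bounds, matching loss function, on-line learning, relative loss bounds, sigmoid transfer function.**

## I. Introduction

A neuron with weight vector $\boldsymbol u\in\mathbf R^N$ and increasing transfer function $\phi$ maps an instance $\boldsymbol x$ to $\phi(\boldsymbol u\cdot\boldsymbol x)$. We call the argument of $\phi$ the *activation*. When the prediction is $\phi(p)$ and the outcome is $\phi(r)$, the *matching loss* is

$$D(p,r)=\int_r^p(\phi(\theta)-\phi(r))\,d\theta .$$

For the logistic function this is the entropic loss.

In trial $t$ an on-line algorithm $A$ sees $\boldsymbol x_t$, chooses an activation $p_t$, and receives an outcome $y_t=\phi(r_t)$. Its total loss on a sequence $S$ is $\mathrm{Loss}(A,S)=\sum_tD(p_t,r_t)$. We define $\mathrm{Loss}(\boldsymbol u,S)$ in the same way, with $p_t=\boldsymbol u\cdot\boldsymbol x_t$. For $a>1$, let $b_a(N,B)$ be the infimum of the numbers $b$ for which some algorithm guarantees

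$$\mathrm{Loss}(A,S)\le a\,\mathrm{Loss}(\boldsymbol u,S)+b\tag{1}$$

for all finite sequences with $\|\boldsymbol x_t\|_2\le1$ and all $\|\boldsymbol u\|_2\le B$. General norm bounds $X$ and $U$ reduce to this case with $B=UX$. Since $D$ is convex in $p$, randomization does not help, and we consider deterministic algorithms.

Helmbold, Kivinen, and Warmuth [5] proved that gradient descent satisfies (1) with $a=2$ and $b=2B^2\sup\phi'$. They also observed that on noise-free data a logistic neuron can be learned with loss $N\ln2$, whatever the norms are. They asked for lower bounds and left open whether nonlinear transfer functions make the norms unnecessary.

We answer this question for a broad class of bounded sigmoids. For $N\ge2$ the norms are always necessary, and their cost depends on how fast $\phi$ approaches its limits. For the arctangent, one of the examples in [5], the optimal term is $\Theta(\min\{B^2,B\sqrt N\})$ once $B$ exceeds a constant. For a tail like $e^{-\sqrt s}$ it has three regimes:

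$$B^2\ \ (B\le\sqrt N),\qquad (NB)^{2/3}\ \ (\sqrt N\le B\le N^2),\qquad N^2\ln^2(2B/N^2)\ \ (B\ge N^2).$$

These rates follow from one general lower bound and one general upper bound.

Lower bounds for linear neurons appear in [1], [8]. The closest later work concerns the logistic function. On $\ell$ trials, Bayesian averaging has regret $O(N\ln(B\ell))$ [7], [3]. Foster *et al.* [3] proved the lower bound $\Omega(N\ln(B/(\sqrt N\ln\ell)))$ for $B=\Omega(\sqrt N\ln\ell)$, and Mayo *et al.* [11] give a lower bound for $B\le2\sqrt N$. Our result for exponential tails is a version of these facts without $\ell$, and we include it for comparison. The logarithmic upper bounds rest on mixability [4], [14], which fails for heavier tails. Those tails are our main subject. Drmota *et al.* [2] treat other transfer functions, but with the logarithmic loss and with instances known in advance. Sakaue [12] studies minimax small-loss regret for general convex losses. Our adversary is confined to a single loss function and must reveal the instance before the prediction.

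Section II introduces the sigmoids we consider. Section III explains the ideas behind the adversary and the algorithm. Section IV states the bounds, and Section V lists open problems. The proofs are in the Appendix.

## II. Sigmoids and Their Tails

An affine change of the output only rescales the loss, so we take the range of $\phi$ to be $(0,1)$. For $s>0$ define the *tail exponent*

$$g(s)=\frac{s\,\phi'(-s)}{\phi(-s)}.$$

We call $\phi$ a *regular sigmoid* if

- it has a continuous positive derivative and $\phi(-z)=1-\phi(z)$;
- it is convex on $(-\infty,0]$;
- its tail exponent $g$ is nondecreasing.

Integrating $g(s)/s$ then gives

$$(s/s')^{g(s')}\le\frac{\phi(-s')}{\phi(-s)}\le(s/s')^{g(s)}\qquad(0<s\le s').\tag{2}$$

Table I lists some regular sigmoids. The hyperbolic tangent is a rescaled logistic function, so all the bounded examples of [5] are covered.

**TABLE I. Examples of Regular Sigmoids**

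| sigmoid | $\phi(-s)$ for $s\ge0$ | $g(s)$ |
|---|---|---|
| logistic | $1/(1+e^s)$ | $s/(1+e^{-s})$ |
| stretched exponential, $0<\alpha<1$ | $\frac12\exp(1-(1+s)^\alpha)$ | $\alpha s(1+s)^{\alpha-1}$ |
| inverse square | $\frac12(1+s)^{-2}$ | $2s/(1+s)$ |
| arctangent | $\vartheta/\pi$, where $\vartheta=\operatorname{arccot}s$ | $\sin(2\vartheta)/(2\vartheta)$ |

Write $\Phi(s)=\int_s^\infty\phi(-z)\,dz$. The noise-free algorithm of [5] predicts exactly on the span of the earlier instances and predicts $1/2$ elsewhere. It loses at most $N\Phi(0)$, which is $O(N)$ in the first three rows of the table.

## III. The Adversary and the Algorithm

We first give an example of what a little noise can do. It uses a geometric fact that we will need again. A maximal $\Delta$-separated subset of the unit ball of $\mathbf R^d$ has at least $\Delta^{-d}$ points, by comparison of volumes. List its points $\boldsymbol z_1,\boldsymbol z_2,\ldots$ in order of nonincreasing norm. Then for $i<j$,

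$$\boldsymbol z_i\cdot(\boldsymbol z_i-\boldsymbol z_j)=\tfrac12\left(\|\boldsymbol z_i\|^2-\|\boldsymbol z_j\|^2+\|\boldsymbol z_i-\boldsymbol z_j\|^2\right)\ge\Delta^2/2.\tag{3}$$

Take the stretched exponential sigmoid, fix $N\ge2$, and let $B\to\infty$. Use $n=\lceil B^{(N-1)/4}\rceil$ such points with $d=N-1$ and $\Delta=B^{-1/4}$. Put

$$\boldsymbol u_j=\tfrac B2(1,\boldsymbol z_j),\qquad \boldsymbol x_i=\tfrac12(-\|\boldsymbol z_i\|^2,\boldsymbol z_i),\qquad s=(\tfrac12\ln n)^{1/\alpha}.$$

Then $\boldsymbol u_i\cdot\boldsymbol x_i=0$, while $\boldsymbol u_j\cdot\boldsymbol x_i\le-\sqrt B/8$ for $j>i$. The adversary presents $\boldsymbol x_1,\ldots,\boldsymbol x_{n-1}$ and gives the outcome $\phi(-B)$ as long as $p_i\ge-s$. The first time $p_i<-s$, it gives the outcome $1/2$ and stops.

If the adversary stops at trial $i$, we compare with $\boldsymbol u_i$, and otherwise with $\boldsymbol u_n$. This vector loses at most $n\Phi(\sqrt B/8)$, which tends to zero faster than any power of $B$. The algorithm loses at least $D(-s,0)=\Omega(s)$ in the first case and at least $(n-1)D(-s,-B)\ge n^{1/2-o(1)}$ in the second. Thus vanishingly little noise raises the loss from $O(N)$ to $\Omega((N\ln B)^{1/\alpha})$.

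The algorithm here must choose between many cheap errors and one expensive error. This is the trade-off between false positives and false negatives studied by Helmbold, Littlestone, and Long [6]. Our general adversary imposes this choice repeatedly, in several groups of coordinates and on nested balls of weight vectors.

Our algorithm is built around the same trade-off. Following Schervish [13], we write the loss as an integral over thresholds $\theta$ of the cost of answering the question "is $r_t>\theta$?" We group the thresholds into blocks of geometrically growing length. In each block, a weighted vote [10] over copies of gradient descent handles the trials on which little is at stake. In blocks where the tail falls steeply, a second and strongly biased vote guards against the expensive errors. We analyze both votes by comparing Gaussian distributions, as in [7], [9].

## IV. Lower and Upper Bounds

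Let $k(s)=1+g(s)$ and

$$m(s)=\frac{N}{k(s)}\ln\left(1+\frac{B^2k(s)}{Ns^2}\right).\tag{4}$$

Informally, $m(s)$ counts how many times the adversary can force an excess loss of order $s$. In the following statements, the positive constants $c$, $C$, $B_0$ and those implicit in $\Theta$ depend only on $\phi$ and $a$.

*Theorem 1:* Let $\phi$ be a regular sigmoid and $a>1$. For all $N\ge2$ and $B\ge1$,

$$b_a(N,B)\ge c\,\sup_{s\ge1}\ s\,\lfloor c\,m(s)\rfloor .$$

*Theorem 2:* Let $\phi$ be a regular sigmoid and $a>1$. For all $N\ge1$ and $B\ge1$,

$$b_a(N,B)\le C\int_1^\infty\lfloor C\,m(s)\rfloor\,ds .$$

If in addition $\inf_{s\ge1}g(s)/s>0$, then $b_a(N,B)\le CN\ln(1+B^2/N)$.

The rounding matters. Without it, the integral would grow polynomially in $B$ for the stretched exponential sigmoid.

*Corollary 3:* Let $\phi$ be a regular sigmoid, $a>1$, $N\ge2$, and $B\ge B_0$. Then

$$cN\ln(1+B^2/N)\le b_a(N,B)\le C\min\{B^2,B\sqrt N\}.\tag{5}$$

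Moreover:

1. If $\inf_{s\ge1}g(s)/s>0$, then $b_a(N,B)=\Theta(N\ln(1+B^2/N))$.
2. If $g$ is bounded, then $b_a(N,B)=\Theta(\min\{B^2,B\sqrt N\})$.
3. If $g(s)=\Theta(s^\alpha)$ for $s\ge1$, where $0<\alpha<1$, then

$$b_a(N,B)=\begin{cases}\Theta(B^2),&B\le\sqrt N,\\ \Theta\big(N(B^2/N)^{(1-\alpha)/(2-\alpha)}\big),&\sqrt N\le B\le N^{1/\alpha},\\ \Theta\big((N\ln(2B/N^{1/\alpha}))^{1/\alpha}\big),&B\ge N^{1/\alpha}.\end{cases}$$

So the gradient descent bound of [5] has the optimal order for $B_0\le B\le\sqrt N$. When $B$ is much larger than $\sqrt N$, it can be improved for every regular sigmoid. Boundedness of the loss for a fixed prediction does not determine the size of the improvement. For instance, the inverse square sigmoid has noise-free loss at most $N/2$, yet it attains the upper end of (5).

The lower bounds also apply to the other forms of bound in [5]. An algorithm that always loses at most $\mathrm{Loss}(\boldsymbol u,S)+b_1\sqrt{\mathrm{Loss}(\boldsymbol u,S)}+b_2$ must have $b_1^2/4+b_2\ge b_2(N,B)$, where the right-hand side is $b_a(N,B)$ at $a=2$. Under the constraints $\|\boldsymbol u\|_1\le U$ and $\|\boldsymbol x_t\|_\infty\le X$ used for exponentiated gradient, the lower bounds hold with $B=UX/\sqrt N$.

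## V. Open Problems

Outside the three families of Corollary 3, we have not shown that our bounds match. The integral in Theorem 2 can exceed the corresponding supremum by a factor logarithmic in $B$, and the constants inside the rounding differ. These constants affect the exponent of $B$ for tails like $\exp(-\ln^2s)$. It would be interesting to find that exponent.

We have also not determined the dependence on $a$ as $a\to1$, or the optimal dependence on $N$ for the norms used by exponentiated gradient. Finally, we do not know whether the rates for stretched exponential tails can be achieved in polynomial time.

## Appendix: Proofs of the Bounds

Unnumbered constants may change from line to line. The following facts follow directly from (4). The function $m$ is continuous and strictly decreasing, and

$$m(s)\le N\ln\left(1+\frac{B^2}{Ns^2}\right)\le\min\left\{\frac{B^2}{s^2},\frac{B\sqrt N}{s}\right\}.\tag{6}$$

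Also $m(s)\ge\ln(1+B^2/s^2)/k(s)$. For fixed $s$ and $s'$, the ratio $m(s)/m(s')$ is bounded uniformly in $N$ and $B$.

### A.1. The Lower Bound

Let $P=1+(1+3a)/(\frac12-\phi(-1))$, and note that $P>3$.

*Lemma 4:* Let $s\ge1$ and $R>Ps$. Suppose that sets of weight vectors $V_1,\ldots,V_n$ and instances $\boldsymbol x_1,\ldots,\boldsymbol x_{n-1}$ satisfy

(i) $-3s\le\boldsymbol u\cdot\boldsymbol x_i\le-s$ for $\boldsymbol u\in V_i$;

(ii) $2aD(\boldsymbol u\cdot\boldsymbol x_i,-R)\le D(-Ps,-R)$ for $\boldsymbol u\in V_j$ with $j>i$.

Then for every algorithm $A$ there are a finite sequence $S$ on these instances and an index $i$ such that all $\boldsymbol u\in V_i$ satisfy

$$\mathrm{Loss}(A,S)-a\,\mathrm{Loss}(\boldsymbol u,S)\ge s\,\min\left\{1,\frac{(n-1)D(-Ps,-R)}{2D(-s,-R)}\right\}.$$

*Proof:* Call the left-hand side the *excess*, and let $T=\lceil s/D(-s,-R)\rceil$. In stage $i=1,\ldots,n-1$, present $\boldsymbol x_i$ up to $T$ times. If the algorithm's activation is at least $-Ps$, give the outcome $\phi(-R)$. Otherwise give the outcome $1/2$ and stop with index $i$. If all stages are completed, the index is $n$.

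By (ii), each trial in a stage before the final index adds at least $D(-Ps,-R)/2$ to the excess. This proves the claim when the index is $n$.

Suppose we stop in stage $i$. In that stage $\boldsymbol u\in V_i$ loses at most $(T-1)D(-s,-R)\le s$ before the last trial and at most $3s/2$ in it. In the last trial the algorithm loses at least $(P-1)s(\frac12-\phi(-1))=(1+3a)s$. So the excess is at least $s$. □

*Proof of Theorem 1:* We apply Lemma 4 repeatedly, each time inside the set $V_i$ selected by the previous application. The excesses then add.

*Case 1: $g$ is bounded.* Take $n=2$ and $R=3Ps$. Let the instance be a coordinate vector, and let the corresponding weight be $-s$ in $V_1$ and $-R$ in $V_2$. Conditions (i) and (ii) hold, and (2) gives

$$\frac{D(-Ps,-R)}{D(-s,-R)}\ge\frac{Ps\,(\phi(-2Ps)-\phi(-3Ps))}{3Ps\,\phi(-s)}\ge\frac{1-(2/3)^{g(1)}}{3(2P)^{\sup g}}>0 .$$

If $B\ge3P$, use $\mu=\min\{N,\lfloor B^2/(9P^2)\rfloor\}$ coordinates in turn, with $s=B/(3P\sqrt\mu)$, and set the other weights to zero. This gives

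$$b_a(N,B)\ge c\mu s\ge c'\min\{B^2,B\sqrt N\},\tag{7}$$

and the theorem follows from (6). If $B<3P$, then $\lfloor cm(s)\rfloor=0$ for all $s\ge1$ when $c$ is small, and there is nothing to prove.

*Case 2: $g$ is unbounded.* Choose $s_0\ge1$ with $g(s_0)\ge2$. Fix $s\ge s_0$ and write $k=k(2Ps)$. By (2),

$$\Phi(s)\le s\phi(-s),\qquad\Phi(4aPs)\le\frac{\Phi(Ps)}{4a},\qquad\Phi(Ps)\ge Ps\,\phi(-2Ps)\ge(2P)^{-k}\Phi(s).$$

For $z>0$, the loss $D(-z,-R)$ increases to $\Phi(z)$ as $R$ increases from $z$ to infinity. Fix $R>\max\{B,Ps\}$ with $D(-Ps,-R)\ge\Phi(Ps)/2$. Then (ii) holds whenever $-B\le\boldsymbol u\cdot\boldsymbol x_i\le-4aPs$. If also $n\ge(10P)^k$, then $n-1\ge4(2P)^k$, and Lemma 4 gives excess at least $s$.

Let $\mu\ge1$ be an integer. We arrange at least $\mu$ such applications. Put

$$d=\min\{N-1,\lceil k\rceil\},\quad M=\min\{\mu,\lfloor(N-1)/d\rfloor\},\quad J=\lceil\mu/M\rceil,$$

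$$\Delta=(10P)^{-k/d},\quad\rho=16aP/\Delta^2,\quad\beta_0=2s\rho^J .$$

Choose $n\ge(10P)^k$ points $\boldsymbol z_i$ in the unit ball of $\mathbf R^d$ satisfying (3). Fix one weight, the *bias*, at $2\beta_0$. Form $M$ disjoint groups of $d$ other coordinates, and set all remaining weights to zero. The weights of each group are confined to a ball, initially the ball of radius $\beta_0$ around the origin. We apply Lemma 4 to each group $J$ times, as follows.

Suppose the group's current ball has center $\boldsymbol v$ and radius $\rho\beta$, where $\beta\ge2s$. It contains the balls of radius $\beta$ around the points $\boldsymbol v_j=\boldsymbol v+\rho\beta\boldsymbol z_j/2$. Obtain $V_j$ by confining the group to the $j$th of these balls. Let $\boldsymbol x_i$ equal $(s/\beta)\boldsymbol z_i$ on the group, have bias component

$$-\frac{2s+(s/\beta)\boldsymbol z_i\cdot\boldsymbol v_i}{2\beta_0},$$

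and vanish elsewhere. Both parts have norm at most $1/2$. For $\boldsymbol u\in V_j$,

$$\left|\boldsymbol u\cdot\boldsymbol x_i+2s+\tfrac12s\rho\,\boldsymbol z_i\cdot(\boldsymbol z_i-\boldsymbol z_j)\right|\le s .$$

For $j=i$ this is (i). For $j>i$ it gives $\boldsymbol u\cdot\boldsymbol x_i\le-s\rho\Delta^2/4=-4aPs$. So the total excess is at least $\mu s$, provided all the weight vectors involved have norm at most $B$.

Their squared norms are at most $(M+4)\beta_0^2\le20\mu s^2\rho^{2J}$. Since $k/d\ge1/2$, we have $\ln\rho\le Ck/d$. Also $Jk/d\le1+8\mu k/N$. Indeed, if $d=\lceil k\rceil$, then either $J=1$ or $M\ge N/(8k)$. Otherwise $d=N-1\ge N/2$ and $J=\mu$. With $\xi=\mu k/N$, the squared norms are therefore at most $C_1\mu s^2e^{C_1\xi}$ for a constant $C_1$.

Now let $c=1/(2C_1)$ and $\mu=\lfloor c\,m(2Ps)\rfloor$. We may assume $\mu\ge1$. By (4),

$$\frac{B^2}{\mu(2Ps)^2}\ge\frac{e^{\xi/c}-1}{\xi}\ge\frac{e^{\xi/(2c)}}{c}\ge C_1e^{C_1\xi},$$

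so the norm constraint holds. We have shown that $b_a(N,B)\ge s'\lfloor cm(s')\rfloor/(2P)$ for every $s'\ge2Ps_0$. For $1\le s'<2Ps_0$ we have $m(s')\le Cm(2Ps_0)$, so decreasing $c$ covers these values too. □

### A.2. Reducing Prediction to Thresholds

For a threshold $\theta$, define the *stake* $\chi_t(\theta)=|\phi(\theta)-y_t|$ and the correct answer $o_t(\theta)=\mathbf 1[r_t>\theta]$. The *cost* of an answer $q\in[0,1]$ is

$$\chi_t(\theta)\,|q-o_t(\theta)|=(\phi(\theta)-y_t)(q-o_t(\theta)).$$

The costs of the answers $\mathbf 1[p>\theta]$ integrate to $D(p,r_t)$. Conversely, answers need not be consistent across thresholds to yield a prediction.

*Lemma 5:* Let $q:\mathbf R\to[0,1]$ be measurable and equal to $\mathbf 1[\theta<0]$ outside a bounded set. Put $p=\int(q(\theta)-\mathbf 1[\theta<0])\,d\theta$. For every outcome, $D(p,r_t)$ is at most the integrated cost of $q$.

*Proof:* The function $q(\theta)-\mathbf 1[p>\theta]$ has integral zero. Hence the integrated cost minus $D(p,r_t)$ equals $\int(\phi(\theta)-\phi(p))(q(\theta)-\mathbf 1[p>\theta])\,d\theta$. The integrand is nonnegative. □

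Fix $S$ and $\boldsymbol u$ for the analysis. Let $f_t(\theta)$ equal $\chi_t(\theta)$ on the closed interval between $r_t$ and $\boldsymbol u\cdot\boldsymbol x_t$, and zero elsewhere. Then $F=\sum_tf_t$ satisfies $\int F=\mathrm{Loss}(\boldsymbol u,S)$.

We use two standard facts. First, let $G_t\ge0$ be convex with $\Lambda$-Lipschitz derivative, so that $(G_t')^2\le2\Lambda G_t$. Consider gradient descent on the functions $G_t(\boldsymbol w\cdot\boldsymbol x_t)$ with learning rate $\epsilon/\Lambda$. Expanding $\|\boldsymbol w_{t+1}-\boldsymbol u\|^2$ and summing, as in [1], [5], gives

$$(1-\epsilon)\sum_tG_t(\boldsymbol w_t\cdot\boldsymbol x_t)\le\sum_tG_t(\boldsymbol u\cdot\boldsymbol x_t)+\frac{\Lambda\|\boldsymbol w_1-\boldsymbol u\|^2}{2\epsilon}.\tag{8}$$

This remains true if the iterates are projected onto the ball of radius $B$.

Second, let $\Pi$ be the Gaussian distribution with mean zero and variance $\sigma^2+B^2/N$ in each of $N$ independent coordinates. Let $Q$ be the one with mean $\boldsymbol u$ and variance $\sigma^2$. The relative entropy of $Q$ with respect to $\Pi$ is at most $H=\frac N2\ln(1+B^2/(N\sigma^2))$. By Jensen's inequality, every measurable $\psi\ge0$ satisfies

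$$-\ln\mathbf E_\Pi e^{-\psi}\le H+\mathbf E_Q\psi .\tag{9}$$

### A.3. Bounds for One Block of Thresholds

Fix $0<\epsilon\le1/12$. From now on $c$ and $C$ may depend on $\epsilon$ and $\phi$, whereas the constants in $O(\epsilon)$ are absolute.

For $\tau\in[1,2)$, the *blocks* are $[-\tau,\tau]$ and $\pm[2^j\tau,2^{j+1}\tau]$ for $j\ge0$. For a block $I=[\theta_1,\theta_2]$ of length $h$, put

$$\gamma=\epsilon h,\qquad I^+=[\theta_1-3\gamma,\theta_2+3\gamma],\qquad\kappa=k(h/4),\qquad\bar m=m(h/4).$$

*Lemma 6:* There is a constant $c_1>0$ such that every block $I$ has a deterministic on-line rule for answering its thresholds whose cost, integrated over $I$ and summed over trials, is at most

$$(1+O(\epsilon))\int_{I^+}F+O(\epsilon)\,h\,(F(\theta_1)+F(\theta_2))+Ch\bar m\left(\mathbf 1[\bar m\ge c_1]+e^{-c_1\kappa}\right).$$

*Proof:* By the symmetry $(\boldsymbol x,y)\mapsto(-\boldsymbol x,1-y)$, we may assume that $I$ is the central block or $I=[-2h,-h]$. In the latter case $I^+\subset(-\infty,-3h/4]$, so (2) and convexity give

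$$\phi\le\phi(-h/2)\le2^{-\kappa}\quad\text{and}\quad\phi'\le4\cdot2^{-\kappa}/h\qquad\text{on }I^+.\tag{10}$$

Let $\lambda=\epsilon(\kappa-1)/4$. Call $I$ *steep* if $\kappa\ge\kappa_0$, where the constant $\kappa_0>k(1)$ is large enough to ensure $\lambda\ge2/\epsilon$, $4\lambda e^{-\lambda}\le\epsilon$, and $2^{-\kappa}\le\epsilon$. The central block is not steep.

Put $\delta=2^{-\kappa}/\epsilon$ if $I$ is steep and $\delta=1$ otherwise. A trial is *small* if $y_t\le\delta$ and *large* otherwise. On $I^+$ we have $\phi'\le C\delta/h$, and $\chi_t\le\delta$ for small trials.

Use $\Pi$ and $Q$ with $\sigma^2=\gamma^2/(2\kappa+2\ln(4/\epsilon))$. Call $\boldsymbol v$ *accurate* in trial $t$ if $|(\boldsymbol v-\boldsymbol u)\cdot\boldsymbol x_t|\le\gamma$. In each trial, the $Q$-probability of being inaccurate is at most

$$\zeta=2e^{-\gamma^2/(2\sigma^2)}=(\epsilon/2)e^{-\kappa}.$$

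Let $\bar{\boldsymbol v}$ be the projection of $\boldsymbol v$ onto the ball of radius $B$. From (4),

$$H\le C\kappa\bar m,\qquad\mathbf E_Q\|\bar{\boldsymbol v}-\boldsymbol u\|^2\le\min\{4B^2,N\sigma^2\}\le Ch^2\bar m .\tag{11}$$

*Step 1: The experts.* Let $\omega(z)=\min\{1,(1+z/\gamma)_+\}$. For a small trial, define $G_t$ by $G_t(r_t)=0$ and

$$G_t'(\theta)=\omega(\theta-\theta_1)\big(\phi(\min\{\theta,\theta_2\})-y_t\big)_+-\omega(\theta_2-\theta)\big(y_t-\phi(\max\{\theta,\theta_1\})\big)_+ .$$

This derivative is nondecreasing, vanishes at $r_t$, and is constant on each side of $I^+$. It is $\Lambda$-Lipschitz with $\Lambda=C\delta/h$. Since $|G_t'|=\chi_t$ on $I$, the answers $\mathbf 1[p>\theta]$ cost at most $G_t(p)$ on $I$. Integrating $G_t'$ from $r_t$ also gives

$$G_t(\boldsymbol u\cdot\boldsymbol x_t)\le\int_{I^+}f_t+\operatorname{dist}(\boldsymbol u\cdot\boldsymbol x_t,I)\,(f_t(\theta_1)+f_t(\theta_2)).\tag{12}$$

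Each $\boldsymbol v\in\mathbf R^N$ defines an expert that keeps a vector $\boldsymbol w$, initially $\bar{\boldsymbol v}$. The expert is *active* in trial $t$ if $\operatorname{dist}(\boldsymbol v\cdot\boldsymbol x_t,I)\le\gamma$. It answers $\mathbf 1[\boldsymbol w\cdot\boldsymbol x_t>\theta]$ when active and $\mathbf 1[\boldsymbol v\cdot\boldsymbol x_t>\theta]$ otherwise. After each small trial in which it is active, it takes a gradient step on $G_t$ with learning rate $\epsilon/\Lambda$.

An inactive accurate expert gives the same answers on $I$ as $\boldsymbol u$. For an active expert, the distance in (12) is at most $\gamma+|(\boldsymbol v-\boldsymbol u)\cdot\boldsymbol x_t|$, whose $Q$-mean is at most $2\gamma$. Apply (8) to all the small trials in which the expert is active, and use (11) and (12). The $Q$-mean of the expert's cost on $I$, counted over the small trials in which it is accurate, is then at most

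$$\frac1{1-\epsilon}\left(\sum_{t\ \rm small}\int_{I^+}f_t+2\gamma(F(\theta_1)+F(\theta_2))\right)+C\delta h\bar m .\tag{13}$$

*Step 2: The first vote.* For each $\theta\in I$ keep weights on the experts, initially $\Pi$. If a weighted fraction $\pi$ answers 1, let $q_t^{(1)}$ be $(\pi-\epsilon)/(1-2\epsilon)$, clipped to $[0,1]$. If $e_t$ is the weighted fraction that is wrong, this answer costs at most $\chi_t(e_t-\epsilon)_+/(1-2\epsilon)$.

Update only after small trials with $e_t>\epsilon$, multiplying the weights of the wrong experts by $\exp(-\epsilon\chi_t/\delta)$. The logarithm of the total weight then falls by at least $(1-\epsilon/2)\epsilon\chi_te_t/\delta$. By (9), with sums over the trials with an update,

$$(1-\epsilon/2)\sum_t\chi_te_t\le\sum_t\chi_t\big(Q(\text{wrong and accurate in trial }t)+\zeta\big)+\delta H/\epsilon .$$

Since $\zeta\le(1-\epsilon/2)\epsilon$, we may delete $\zeta$ on the right if we replace $e_t$ by $e_t-\epsilon$ on the left. The other small trials cost nothing. Integrate over $I$ and use (11) and (13). The cost of $q^{(1)}$ on the small trials is at most

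$$(1+O(\epsilon))\sum_{t\ \rm small}\int_{I^+}f_t+O(\epsilon)h(F(\theta_1)+F(\theta_2))+C\delta\kappa h\bar m .\tag{14}$$

In every block $\delta\kappa\le Ce^{-c\kappa}$. If $I$ is not steep, all trials are small, and the rule $q^{(1)}$ proves the lemma.

*Step 3: The second vote.* Let $I$ be steep and fix $\theta\in I$. On $[-2h,-h/4]$ we have $\phi'/\phi\ge(\kappa-1)/(2h)$, so

$$e^{2\lambda}\phi(\theta)\le\phi(\theta+\gamma).\tag{15}$$

Keep a second set of weights, initially $\Pi$. Say that $\boldsymbol v$ *warns* if $\boldsymbol v\cdot\boldsymbol x_t>\theta+2\gamma$. Raise an *alarm* if the weighted fraction that warns is at least $e^{-\lambda}$.

Call a trial *low* if $y_t<\phi(\theta)$. Low trials are small. After the outcome is seen, independently *mark* a low trial with probability $e^{2\lambda}\chi_t(\theta)$, which is at most one by (15), and a large trial with probability $\chi_t(\theta)$. The weights change in two cases only.

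- After a marked low trial with an alarm, halve the weights of the vectors that warned. The total weight is multiplied by at most $1-e^{-\lambda}/2$.
- After a marked large trial without an alarm, multiply the weights of the vectors that did not warn by $e^{-\lambda}$. The total weight is multiplied by at most $2e^{-\lambda}$.

Let $M_0$ and $M_1$ count the updates of these two kinds. Let $q_t^{(2)}$ be the probability of an alarm in trial $t$, taken over the earlier marks. This is a deterministic on-line answer, and its total cost on low and large trials is $\mathbf E(e^{-2\lambda}M_0+M_1)$.

Let $K_0$ count the marked low trials with $\boldsymbol u\cdot\boldsymbol x_t>\theta+\gamma$. Let $K_1$ count the marked large trials with $\boldsymbol u\cdot\boldsymbol x_t\le\theta+3\gamma$. An update counted in neither $K_0$ nor $K_1$ affects only inaccurate vectors. For every realization of the marks, (9) therefore gives

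$$\tfrac12e^{-\lambda}M_0+(\lambda-1)M_1\le H+K_0+\zeta M_0+\lambda(K_1+\zeta M_1).$$

We have $\zeta\le e^{-\lambda}/4$ and $1/\lambda+\zeta\le\epsilon$. With $Y=\epsilon K_0+K_1$, it follows that

$$\frac{e^{-\lambda}}{4\lambda}M_0+(1-\epsilon)M_1\le\frac H\lambda+Y .$$

Since $M_1$ is an integer, $H<\epsilon\lambda$ implies that either $M_1=0$ or $H/\lambda\le\epsilon M_1$. Hence

$$e^{-2\lambda}M_0\le\epsilon Y+4e^{-\lambda}H,\qquad(1-2\epsilon)M_1\le Y+\frac H\lambda\mathbf 1[H\ge\epsilon\lambda].$$

By (15), $\mathbf EK_0\le F(\theta+\gamma)$. In a large trial, (10) gives $\phi(\theta+3\gamma)\le\epsilon y_t$, so

$$\mathbf EK_1\le\frac1{1-\epsilon}\sum_{t\ \rm large}f_t(\theta+3\gamma).$$

Also $H/\lambda\le C\bar m$ and $e^{-\lambda}H\le C\bar me^{-c\kappa}$ by (11). Integrating over $I$, the cost of $q^{(2)}$ on low and large trials is at most

$$(1+O(\epsilon))\sum_{t\ \rm large}\int_{I^+}f_t+O(\epsilon)\int_{I^+}F+Ch\bar m\left(\mathbf 1[\bar m\ge c]+e^{-c\kappa}\right).\tag{16}$$

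The rule answers $\max\{q_t^{(1)},q_t^{(2)}\}$. On a low trial this costs at most the sum of the two costs. On any other small trial it costs at most as much as $q_t^{(1)}$, and on a large trial at most as much as $q_t^{(2)}$. Adding (14) and (16) completes the proof. □

### A.4. The Upper Bound

*Proof of Theorem 2:* Use Lemma 6 in the blocks that meet $[-B,B]$. In the other blocks answer $\mathbf 1[\theta<0]$, as $\boldsymbol u$ does. Average the answers over $\tau\in[1,2)$ with density $1/(\tau\ln2)$, and predict by Lemma 5. Costs are affine in the answers, so the total loss is at most the mean over $\tau$ of the sum of the block bounds.

For every nonnegative function $f$, the block endpoints $\theta=\pm2^j\tau$ satisfy

$$\mathbf E_\tau\sum_{\theta}|\theta|f(\theta)\le\frac1{\ln2}\int f .$$

Each endpoint $\theta$ belongs to two blocks, both of length at most $2|\theta|$. So the endpoint terms of Lemma 6 have total mean $O(\epsilon)\int F$. The same holds for the overlaps, because

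$$\sum_I\int_{I^+\setminus I}F\le\int_{-6\epsilon}^{6\epsilon}\sum_\theta|\theta|\,F((1+z)\theta)\,dz .$$

The coefficient of $\mathrm{Loss}(\boldsymbol u,S)$ is thus $1+O(\epsilon)$. Choose $\epsilon$ to make it at most $a$.

The function $\Psi(s)=m(s)(\mathbf 1[m(s)\ge c_1]+e^{-c_1k(s)})$ is nonincreasing, so $h\Psi(h/4)\le8\int_{h/8}^{h/4}\Psi$. Each block length occurs at most three times. Hence the additive term is at most $C\int_{1/8}^\infty\Psi$.

Choose a positive constant $c_0\le\min\{c_1,1/2\}$ with $m(2)\ge c_0$ for all $N,B\ge1$. Define $s_*\ge2$ by $m(s_*)=c_0$. Since $m(1/8)\le Cm(2)$, we have $\int_{1/8}^{s_*}\Psi\le C\int_1^{s_*}m$. By (6),

$$\int_{s_*}^\infty\Psi\le e^{-c_1k(s_*)}B^2/s_* .$$

We claim that this is at most $s_*$. The claim is clear if $s_*\ge B$. Otherwise put $z=k(s_*)/N$. Then $\frac12\ge m(s_*)\ge\ln(1+z)/z$, which forces $z>1$. Therefore

$$c_1k(s_*)\ge c_0k(s_*)=N\ln(1+zB^2/s_*^2)\ge\ln(B^2/s_*^2),$$

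and the claim follows. Finally, $s_*\le(2/c_0)\int_1^{s_*}m$, and $m\le2c_0\lfloor m/c_0\rfloor$ on $[1,s_*]$. This proves the first bound.

For the second bound we use the aggregating algorithm [14], [4]. The assumption and symmetry give $\phi'\ge\eta\phi(1-\phi)$ on $\mathbf R$ for some $\eta>0$. Up to a term depending only on the outcome $y$, the loss is $(1-y)L_0(p)+yL_1(p)$, where $L_0(p)=\int_0^p\phi$ and $L_1(p)=L_0(p)-p$.

Along the curve $(e^{-\eta L_0(p)},e^{-\eta L_1(p)})$, the first coordinate decreases in $p$, and the slope $-e^{\eta p}(1-\phi(p))/\phi(p)$ is nondecreasing in $p$. The curve is therefore concave. So for every distribution of bounded activations $p$ there is a $\hat p$ with $e^{-\eta L_i(\hat p)}\ge\mathbf Ee^{-\eta L_i(p)}$ for $i=0,1$. Hölder's inequality then gives $e^{-\eta D(\hat p,r)}\ge\mathbf Ee^{-\eta D(p,r)}$ for all $r$.

Let expert $\boldsymbol v$ run projected gradient descent on the matching loss, starting from $\bar{\boldsymbol v}$, with $\Lambda=\phi'(0)$. Weight the experts by $\Pi$, with $\sigma=1$, times $\exp(-\eta\cdot\text{past loss})$, and predict $\hat p$. By (8) and (9), the total loss is at most

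$$\frac{\mathrm{Loss}(\boldsymbol u,S)}{1-\epsilon}+C\min\{B^2,N\}+\frac N{2\eta}\ln(1+B^2/N).$$

This gives the second bound when $\epsilon\le1-1/a$. □

### A.5. Evaluating the Bounds

*Proof of Corollary 3:* Take $B_0$ so large that $cm(1)\ge1$ for all $N$. Theorem 1 at $s=1$ gives the lower bound in (5). The upper bound follows from Theorem 2, (6), and the identity $\int_0^\infty\ln(1+z^2/s^2)\,ds=\pi z$ for $z>0$. Part 1 now follows from the second bound of Theorem 2, and part 2 from (7).

In part 3, the case $B\le\sqrt N$ follows from (5). For the other cases put $s_1=(B^2/N)^{1/(2-\alpha)}$. For $s\ge1$,

$$m(s)=\Theta\left(Ns^{-\alpha}\ln\left(1+(s_1/s)^{2-\alpha}\right)\right).$$

Suppose $\sqrt N\le B\le N^{1/\alpha}$, so that $1\le s_1\le N^{1/\alpha}$. Integration gives the upper bound $O(Ns_1^{1-\alpha})$. For the lower bound take $s=c's_1$ with a small constant $c'$. If $s\ge1$, then $m(s)=\Omega(Ns^{-\alpha})$ and $Ns^{-\alpha}\ge(c')^{-\alpha}$. So the rounding in Theorem 1 loses at most a factor of two, and we obtain $\Omega(Ns_1^{1-\alpha})$. If $s<1$, then $s_1$ is bounded by a constant and (5) suffices.

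Suppose finally that $W=B/N^{1/\alpha}\ge1$, and put $L=\ln(2W)$. With $s=N^{1/\alpha}z\ge1$,

$$m(s)=\Theta\left(z^{-\alpha}\ln(1+W^2z^{\alpha-2})\right)=O\left(z^{-\alpha}\left(L+(\ln(1/z))_+\right)\right).$$

Thus $\lfloor Cm(s)\rfloor$ vanishes once $z$ exceeds a constant multiple of $L^{1/\alpha}$, and Theorem 2 gives $O((NL)^{1/\alpha})$.

For the lower bound take $z=c'L^{1/\alpha}$. Uniformly in $W\ge1$ we have $\ln(1+W^2L^{1-2/\alpha})=\Omega(L)$, so $m(s)=\Omega((c')^{-\alpha})$. For small $c'$ this makes $\lfloor cm(s)\rfloor\ge1$. Also $s=c'(NL)^{1/\alpha}\ge1$ when $B_0$ is large, since $NL\to\infty$ uniformly as $B\to\infty$ in this regime. Theorem 1 gives $\Omega((NL)^{1/\alpha})$. □
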